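\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Contiguity between weighted Stochastic Block Models]{Contiguity between weighted Stochastic Block Models and the number of communities that can be counted}
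\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when two weighted Stochastic Block Models can be distinguished from one sample, with no limit on computation. The models have fixed numbers of communities and independent labels, and their edge laws are bounded perturbations of a common known law, at the scale of the detection threshold. The average degree is $o(n)$ and exceeds a constant that depends on the models. To each model we attach a quotient, obtained by merging communities according to a finite-dimensional variational problem. Except at $K-1$ or fewer values of the signal strength, a model with $K$ communities is mutually contiguous with its quotient, even when the quotient has recoverable communities of its own. Away from these values, two models are contiguous if their quotients are isomorphic and asymptotically singular otherwise, and the size of the quotient can be estimated consistently. The proof uses a universality inequality for the Kullback--Leibler divergence that has no additive error.
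\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The Stochastic Block Model (SBM) of \cite{HLL} describes a network whose vertices belong to hidden communities. The law of an edge depends only on the communities of its endpoints. In the weighted version \cite{AJC}, each edge that is present also carries a random number. Much of the theory concerns the recovery of the communities, and its phase transitions are reviewed in \cite{Abbe}.

One would also like to know how many communities there are. Consistent estimators have been built from goodness-of-fit tests \cite{Lei,JKLW}, from spectra \cite{LL} and from penalized likelihoods \cite{CL}. Oliveira, Cerqueira and Oliveira \cite{OCO} handle sparse weighted networks by comparing a semidefinite program with its Gaussian analogue. In the balanced planted partition model, their test tells $r$ communities from $s$ when the mean weights differ by a large enough multiple of $r^2s^2\sqrt{w_+}/n$, where $w_+/n$ bounds the variances. This leaves a basic question open: at this scale, which pairs of block models can be told apart at all?

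Sharp answers are known when one of the two models has no communities. Contiguity with the Erd\H{o}s--R\'enyi graph was proved in various regimes in \cite{MNS,BMNN,CEJKK}. Mossel, Sly and Sohn \cite{MSS} proved it up to the weak recovery threshold, and El Alaoui, Krzakala and Jordan \cite{EKJ} proved the analogous statement for a rank-one signal in Gaussian noise.

Much less is known when both models have recoverable communities. The impossibility results of \cite{JKLW} require the signal of the additional communities to vanish relative to the noise. The thresholds of \cite{RSWY,SGSW} concern low-degree polynomials, in planted submatrix and dense subgraph models. The obstacle is that the usual second moment computation needs a null model with independent edges. Revealing the labels of the null model restores independence, but gives the statistician information that the graph does not contain.

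We answer the question for arbitrary numbers and proportions of communities, under the following two assumptions. A probability measure $\mu$ on $\mathbb R\setminus\{0\}$ and a sequence $d=d_n$ are fixed and known throughout.

\begin{assum}\label{as:1}
A \textbf{model} is a triple $M=(K,\pi,h)$ that does not depend on $n$. Here $\pi$ is a positive probability vector on $[K]$, and $h_{ab}=h_{ba}$ are bounded measurable functions. The labels $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given the labels, the weights $W_{ij}$, $i<j$, are independent, with
\begin{equation}\label{eq:model}
\P(W_{ij}\in dw\mid\sigma)=\frac dn\Big(1+\frac{h_{\sigma_i\sigma_j}(w)}{\sqrt d}\Big)\mu(dw),\qquad w\ne0,
\end{equation}
and $W_{ij}=0$ with the remaining probability. The law of $W$ is denoted by $\P_M$.
\end{assum}

\begin{assum}\label{as:2}
We have $d_0\le d_n=o(n)$, where $d_0$ is a sufficiently large constant that depends on the models under consideration.
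\end{assum}

The degree may thus be bounded, or diverge at any sublinear rate. The perturbation in \eqref{eq:model} has order $\sqrt d/n$, as in \cite{OCO}. Unweighted graphs correspond to $\mu=\delta_1$.

\subsection{Main results}

Two models are \emph{isomorphic} if they agree after relabeling the communities, up to $\mu$-null sets.

\begin{defn}
A partition $\PP$ of $[K]$ is \emph{equitable} if, for all cells $A,A'$, the function $\sum_{b\in A'}\pi_bh_{ab}$ is the same for every $a\in A$. The \emph{quotient} $M/\PP$ has the cells as its communities, with
\[
\pi_A=\sum_{a\in A}\pi_a,\qquad h_{AA'}=\frac1{\pi_A\pi_{A'}}\sum_{a\in A,\,b\in A'}\pi_a\pi_bh_{ab}.
\]
\end{defn}

We now select one equitable partition. We work in $L^2(\pi)$ and put $\xi_a=\mathbf 1_a/\pi_a$. We write $u\otimes v$ for the operator $f\mapsto\ip vfu$, and give operators the Hilbert--Schmidt inner product and norm $|\cdot|$. Let $e_1,\dots,e_m$ be an orthonormal basis of the span of the $h_{ab}$ in $L^2(\mu)$. Define self-adjoint operators $B_k$ and a map $\Phi$ by
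\[
\ip{\xi_a}{B_k\xi_b}=B_k(a,b):=\int e_kh_{ab}\,d\mu,\qquad \Phi X=\sum_{k=1}^mB_kXB_k.
\]
For $S\succeq0$, consider the observation
\begin{equation}\label{eq:scalar}
y=\sqrt S\,\xi_a+\zeta,\qquad a\sim\pi,
\end{equation}
where $\zeta$ is an independent standard Gaussian vector in $L^2(\pi)$. Let $\psi(S)$ be the Kullback--Leibler divergence of the law of $y$ from that of $\zeta$. For $t>0$ and $Q,R\succeq0$, set
\[
\psi^*(Q)=\sup_{S\succeq0}\big\{\tfrac12\ip SQ-\psi(S)\big\},\qquad
\Psi_{t,R}(Q)=\tfrac t4\ip Q{\Phi Q}+\tfrac12\ip RQ-\psi^*(Q).
\]
By Proposition \ref{prop:var} below, $\Psi_{t,0}$ has a greatest maximizer $Q_M(t)$ in the semidefinite order. This matrix is nondecreasing in $t$, and its range consists of the functions that are constant on the cells of an equitable partition. It describes the best overlap with the true labels in a Gaussian version of the model with vanishing side information.

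\begin{defn}
The \emph{recoverable quotient} $M^*$ is the quotient of $M$ by the partition associated with $Q_M(1)$. It has
\[
K^*=\rank Q_M(1)
\]
communities. The model is \emph{noncritical} if $\rank Q_M(t)$ is constant in a neighborhood of $t=1$.
\end{defn}

Replacing $h$ by $\sqrt t\,h$ replaces $\Phi$ by $t\Phi$. Hence $(K,\pi,\sqrt t\,h)$ is critical for at most $K-1$ values of $t$.

Our main result is that no test can reliably detect the structure lost in passing from $M$ to $M^*$.

\begin{theorem}[Contiguity]\label{thm:contig}
Let $M$ be noncritical. Under Assumptions \ref{as:1} and \ref{as:2},
\[
\limsup_{n\to\infty}\big[\KL{\P_M}{\P_{M^*}}+\KL{\P_{M^*}}{\P_M}\big]<\infty.
\]
In particular, $\P_M$ and $\P_{M^*}$ are mutually contiguous: a sequence of events has vanishing probability under one if and only if it does under the other.
\end{theorem}

There is no other obstruction to testing.

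\begin{theorem}[Distinguishing two models]\label{thm:dich}
Let $M$ and $N$ be noncritical. Under Assumptions \ref{as:1} and \ref{as:2}, if $M^*$ and $N^*$ are isomorphic, then $\P_M$ and $\P_N$ are mutually contiguous. Otherwise there is a test between them whose Type I and Type II errors tend to zero.
\end{theorem}

Finally, $K^*$ is the number of communities that can be counted.

\begin{theorem}[Counting]\label{thm:count}
There is a randomized estimator $\hat K_n$, depending only on $W$, $d$ and $\mu$, such that
\[
\P_M(\hat K_n=K^*)\to1
\]
for every noncritical $M$, under Assumptions \ref{as:1} and \ref{as:2}. Under the same conditions, every estimator of the number of communities that is consistent at $M^*$ returns $K^*$ with probability tending to one under $\P_M$.
\end{theorem}

\begin{remark}
These are information-theoretic statements. The tests of \cite{OCO} run in polynomial time, while ours are not claimed to.
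\end{remark}

The proof of Theorem \ref{thm:contig} has three steps. First, we dominate the divergence between two sparse models by the divergence between Gaussian models with slightly stronger signal. Second, a convexity argument bounds the Gaussian divergence by an overlap computed under the posterior of $M$ alone. This replaces the second moment method. Third, we show that this overlap has mean square $O(1/n)$. As in \cite{EKJ,Tal}, this step combines a large deviation bound with the cavity method. The new difficulty is that the other part of the overlap does not vanish, and its fluctuations are coupled to the part that must be controlled.

\subsection{Organization of the paper}
Section \ref{sec:univ} proves the universality inequality. Section \ref{sec:gauss} studies the variational problem and proves Theorem \ref{thm:contig}. Section \ref{sec:K} constructs the estimator and proves Theorems \ref{thm:dich} and \ref{thm:count}. Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} discusses what remains open. The two overlap estimates are proved in Appendices \ref{app:A} and \ref{app:B}.

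The letters $c,C$ denote positive constants that do not depend on $n$ or $d$. ``With high probability'' means with probability tending to one.

\section{Universality of the Kullback--Leibler divergence}\label{sec:univ}

Lindeberg's method compares sparse and Gaussian models with an additive error of order $n/\sqrt d$, as in \cite{DAM}. This is too large for contiguity. We avoid the additive error by raising the Gaussian signal slightly. The comparison is an instance of the ``less noisy'' order of K\"orner and Marton \cite{KM}, whose tensorization is known; see \cite{PW}.

Let $E\subset L^2(\mu)$ be finite-dimensional, and let $\mathcal X\subset E$ be a finite set of functions bounded by $b$. For $x$ in the convex hull of $\mathcal X$, let $\nu_x$ be the law \eqref{eq:model} with $x$ in place of $h_{\sigma_i\sigma_j}$. Let $\gamma_x$ be the standard Gaussian law on $E$ centered at $\sqrt{t/n}\,x$. Given a law $\rho$ on arrays $(x_{ij})_{i<j}$ with entries in $\mathcal X$, let $\rho\nu$ and $\rho\gamma$ be the laws obtained by passing the entries independently through these channels.

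\begin{theorem}\label{thm:univ}
Suppose that $4b^2\le d\le n/4$ and
\begin{equation}\label{eq:tcond}
\frac t{1+tb^2/n}\ge\frac1{1-b/\sqrt d}+\frac{2d}n.
\end{equation}
Then $\KL{\rho\nu}{\rho'\nu}\le\KL{\rho\gamma}{\rho'\gamma}$ for all laws $\rho,\rho'$.
\end{theorem}

\begin{proof}
Consider first a single entry, with laws $p,p'$ and means $\bar x,\bar x'$. The map $x\mapsto\nu_x$ is affine, so the two outputs have laws $\nu_{\bar x}$ and $\nu_{\bar x'}$. Apply
\[
a\log(a/a')-a+a'\le\frac{(a-a')^2}{2\min(a,a')}
\]
to the densities on $\{w\ne0\}$ and to the atoms at $0$, which have mass at least $1/2$. This gives
\[
\KL{p\nu}{p'\nu}\le\frac{\|\bar x-\bar x'\|^2}{2n}\Big(\frac1{1-b/\sqrt d}+\frac{2d}n\Big).
\]
For the Gaussian channel, the Donsker--Varadhan formula with linear test functions and Hoeffding's lemma give
\begin{align*}
\KL{p\gamma}{p'\gamma}&\ge\sup_{v\in E}\Big\{\sqrt{t/n}\,\ip v{\bar x-\bar x'}-\frac{\|v\|^2}2\Big(1+\frac{tb^2}n\Big)\Big\}\\
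&=\frac{\|\bar x-\bar x'\|^2}{2n}\cdot\frac t{1+tb^2/n}.
\end{align*}
This proves the theorem for one entry.

For an array, replace $\nu$ by $\gamma$ at one entry at a time. By the chain rule, the divergence is that of the other outputs plus the expected conditional divergence of the chosen output. The first term does not change. The second is a one-entry divergence, in which $p,p'$ are the conditional laws of the chosen input given the other outputs. Hence no replacement decreases the divergence.
\end{proof}

\section{Distinguishing a model from its quotient}\label{sec:gauss}

For a partition $\PP$, let $\A_\PP\subset L^2(\pi)$ be the algebra of functions constant on its cells. Every subalgebra containing the constants has this form. Let $\Pi$ be the orthogonal projection onto $\A_\PP$, and let $\Pi_\perp=\Id-\Pi$.

The partition is equitable exactly when $\A_\PP$ is invariant under every $B_k$, that is, when $\Pi$ commutes with every $B_k$. In that case $M/\PP$ generates the same graph as the model on $[K]$ with operators $\Pi B_k$. We identify the two in this section.

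\subsection{The Gaussian model}

Let $\G_M^{t,R}$ be the law of the data $\D=(Y,y)$ given by
\[
Y^k_{ij}=\sqrt{t/n}\,B_k(\sigma_i,\sigma_j)+Z^k_{ij}\quad(i<j,\ k\le m),\qquad y_i=\sqrt R\,\xi_{\sigma_i}+\zeta_i,
\]
with independent standard Gaussian noise. Let $L_M$ be its density with respect to the law of the noise, and put $F_M(t,R)=\E\log L_M(\D)$.

The formula of Chen, Mourrat and Xia \cite{CMX} for tensors of order two reads as follows in our normalization:
\begin{equation}\label{eq:CMX}
\lim_{n\to\infty}\frac1nF_M(t,R)=f_M(t,R):=\max_{Q\succeq0}\Psi_{t,R}(Q)\qquad(t>0,\ R\succeq0).
\end{equation}
It requires no sign condition on the $B_k$; see also \cite{LM,Reeves}. The diagonal observations included in \cite{CMX} change $F_M$ by $O(1)$. The functions $F_M/n$ are uniformly Lipschitz, so the convergence is locally uniform.

We also use three standard facts.

\begin{enumerate}
\item[(F1)] In \eqref{eq:scalar}, let $\hat\xi$ and $\Sigma$ be the posterior mean and covariance of $\xi_a$. Put $q(S)=\E[\hat\xi\otimes\hat\xi]$ and $\CC_SX=\E[\Sigma X\Sigma]$. Then $\nabla\psi=q/2$, and the derivative of $q$ at $S$ is $\CC_S$ \cite{PP}. The map $\CC_S$ is positive semidefinite for the Hilbert--Schmidt product, so $\psi$ is convex. The same identities hold for any signal with finite support.

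\item[(F2)] If $L'$ is any probability density with respect to the law of the noise, then $\E\log L'(\D)\le F_M$. Moreover, $\log L_M$ deviates from its mean by more than $\delta n$ with probability at most $4e^{-c\delta^2n}$. Indeed, it is $C\sqrt n$-Lipschitz in the noise, and changing one true label changes it by at most $C$. The same bound holds if the data come from a quotient, or if the likelihood is tilted by a bounded linear function of $nQ^{01}$, defined next.

\item[(F3)] Write $\sigma^0$ for the true labels and $\sigma^1,\sigma^2,\dots$ for independent posterior samples. Given $\D$, all of $\sigma^0,\sigma^1,\dots$ are independent and identically distributed. Their overlaps are $Q^{\ell\ell'}=n^{-1}\sum_i\xi_{\sigma_i^\ell}\otimes\xi_{\sigma_i^{\ell'}}$.
\end{enumerate}

\subsection{The variational problem}

Call $Q$ \emph{optimal} at $(t,R)$ if it maximizes $\Psi_{t,R}$ and satisfies $Q=q(t\Phi Q+R)$. Call $t$ \emph{regular} if there is only one optimal matrix at $(t,0)$.

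\begin{prop}\label{prop:var}
The following hold for every model.
\begin{enumerate}
\item[(a)] $\Psi_{t,0}$ has a greatest maximizer $Q_M(t)$. It is optimal and nondecreasing in $t$.
\item[(b)] The range of $Q_M(t)$ is $\A_\PP$ for an equitable partition $\PP$.
\item[(c)] All but countably many $t$ are regular. If $t$ is regular and $\delta>0$, then for all sufficiently small $R,R'\succeq0$,
\begin{equation}\label{eq:diff}
\big|f_M(t,R')-f_M(t,R)-\tfrac12\ip{R'-R}{Q_M(t)}\big|\le\delta|R'-R|.
\end{equation}
\item[(d)] Put $S_t=t\Phi Q_M(t)$ and $\KK_t=t\,\CC_{S_t}\Phi$. The spectral radius of $\KK_t$ on symmetric operators is at most $1$.
\end{enumerate}
\end{prop}

\begin{proof}
The function $\psi^*$ is convex and lower semicontinuous. It is infinite unless $Q\preceq\Id$, because $\psi(S)\le\frac12\tr S$. So maximizers exist, and a limit of optimal matrices is optimal at the limiting parameters. By convexity of $\psi$,
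\begin{equation}\label{eq:dual}
\psi^*(q(S))=\tfrac12\ip S{q(S)}-\psi(S).
\end{equation}

Let $R\succ0$, let $Q$ be a maximizer, and put $S=t\Phi Q+R\succ0$. Moving from $Q$ towards $q(S)$ cannot increase $\Psi_{t,R}$. Convexity of $\psi^*$ and \eqref{eq:dual} then give $\frac12\ip SQ-\psi^*(Q)\ge\psi(S)$. The supremum defining $\psi^*(Q)$ is therefore attained at the interior point $S$, so $Q=q(S)$. Taking limits, optimal matrices exist for every $R\succeq0$.

(a) By (F1), the gradient of $F_M$ in $R$ is
\[
\frac12\sum_i\E\big[\E(\xi_{\sigma_i}\mid\D)\otimes\E(\xi_{\sigma_i}\mid\D)\big].
\]
By conditional Jensen, it is nondecreasing in $(t,R)$. Let $s\le t$, let $Q$ maximize $\Psi_{s,0}$, and let $Q_R$ maximize $\Psi_{t,R}$, with $R\succ0$. For $0\preceq D\preceq R$, this monotonicity and \eqref{eq:CMX} give
\[
\tfrac12\ip DQ\le f_M(s,D)-f_M(s,0)\le f_M(t,R)-f_M(t,R-D)\le\tfrac12\ip D{Q_R}.
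\]
Thus $Q\preceq Q_R$. Any limit point of $Q_R$ as $R\to0$ has the required properties.

(b) Put $a$ and $b$ in the same cell if $S_t\xi_a=S_t\xi_b$. As a function of $a$, the posterior mean $\hat\xi$ is proportional to the density of $y$ given $a$. Gaussian densities with distinct means are linearly independent, so $Q_M(t)=q(S_t)$ has range $\A_\PP$. The range of $S_t$ is $\sum_kB_k\A_\PP$. It lies in $\A_\PP$, because $(S_tf)(a)=\ip{S_t\xi_a}f$. Hence $\PP$ is equitable.

(c) The convex function $f_M(\cdot,0)$ is differentiable outside a countable set. Where it is differentiable, all maximizers have the same value of $\ip Q{\Phi Q}$. Let $Q$ be optimal at such a point, and put $D=Q_M(t)-Q\succeq0$. Then $2\ip D{\Phi Q}+\ip D{\Phi D}=0$. Both terms are nonnegative, so $\ip D{\Phi D}=0$.

The two fixed point equations give $D=t\bar\CC\Phi D$, where $\bar\CC$ is the average of $\CC_S$ over the segment from $t\Phi Q$ to $S_t$. Thus $\ip{\Phi D}{\bar\CC\Phi D}=0$. Since $\bar\CC$ is positive semidefinite, $D=0$.

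Finally, $f_M(t,R')-f_M(t,R)$ lies between $\frac12\ip{R'-R}{Q_R}$ and $\frac12\ip{R'-R}{Q_{R'}}$, for optimal matrices $Q_R,Q_{R'}$. At a regular $t$, both tend to $Q_M(t)$ as $R,R'\to0$.

(d) Write $\CC=\CC_{S_t}$. For $D\succeq0$, (F1) and \eqref{eq:dual} give, as $u\downarrow0$,
\[
\Psi_{t,0}(q(S_t+uD))-\Psi_{t,0}(q(S_t))=\frac{u^2}4\big(t\ip{\CC D}{\Phi\CC D}-\ip D{\CC D}\big)+o(u^2).
\]
The expression in parentheses is therefore nonpositive. The map $t\Phi\CC$ preserves the semidefinite cone. By the Perron--Frobenius theorem for cones, its spectral radius $\kappa$ has an eigenvector $D\succeq0$. If $\kappa>0$, then $\ip D{\CC D}>0$, and so $\kappa\le1$. The map $\KK_t$ has the same spectral radius.
\end{proof}

If the rank stays constant a little beyond $t$, then the directions that are not recovered are strictly stable.

\begin{lemma}\label{lem:stable}
Suppose that $\rank Q_M(t')=\rank Q_M(t)$ for some $t'>t$. Let $\Pi$ project onto the common range. Then $\KK_t$ preserves the space $\{X:X=\Pi_\perp X\}$ and has spectral radius less than $1$ on it.
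\end{lemma}

\begin{proof}
Let $y,y'$ be the observations \eqref{eq:scalar} with matrices $S_t\preceq S_{t'}$, coupled so that $y$ is a degraded version of $y'$. Their laws depend on $a$ only through its cell, and $\varphi=\Pi_\perp\xi_a$ has mean zero given the cell. So the posterior covariances $\Sigma,\Sigma'$ commute with $\Pi$, which proves the invariance. Moreover,
\[
\Sigma\Pi_\perp=\E[\varphi\otimes\varphi\mid y]=\E[\Sigma'\Pi_\perp\mid y].
\]
For $X=\Pi_\perp X\Pi_\perp\succeq0$, conditional Jensen now gives $\KK_tX\preceq(t/t')\KK_{t'}X$. Iterating and using Proposition \ref{prop:var}(d), we get
\[
|\KK_t^j\Pi_\perp|\le(t/t')^je^{o(j)},\qquad|\KK_t^j\Id|\le e^{o(j)}.
\]
The map $\KK_t^j$ is a positive combination of maps $X\mapsto AXA^T$. For $X=\Pi_\perp X$, Cauchy--Schwarz therefore gives
\[
|\ip u{(\KK_t^jX)v}|\le|X|\,\ip u{(\KK_t^j\Pi_\perp)u}^{1/2}\ip v{(\KK_t^j\Id)v}^{1/2}.
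\]
The spectral radius is at most $\sqrt{t/t'}$.
\end{proof}

\subsection{From divergence to overlap}

\begin{prop}\label{prop:KL}
Let $\PP$ be equitable, let $\bar M=M/\PP$, and let $R=\Pi R\Pi$. Write $\G,\bar\G$ for the Gaussian laws of $M,\bar M$ at $(t,R)$. Then
\begin{align}
\KL\G{\bar\G}&\le F_M-F_{\bar M},\label{eq:KL1}\\
\KL\G{\bar\G}+\KL{\bar\G}\G&\le C\big(1+n\,\E|\Pi_\perp Q^{01}|^2\big).\label{eq:KL2}
\end{align}
The overlap is computed in the model $M$, and $C$ depends only on $M$ and $t$.
\end{prop}

\begin{proof}
Write $Y=\bar Y+U$, where
\[
U^k_{ij}=\sqrt{t/n}\,\ip{\Pi_\perp\xi_{\sigma_i^0}}{B_k\Pi_\perp\xi_{\sigma_j^0}}.
\]
Then $(\bar Y,y)$ has law $\bar\G$, and it is a function of the noise and of the cells of the labels. Hence $\E[U\mid\bar Y,y]=0$.

Both $\log L_M$ and $\log L_{\bar M}$ are convex in $Y$. By Jensen's inequality, $\E\log L_{\bar M}(Y,y)\ge F_{\bar M}$, which is \eqref{eq:KL1}. The tangent inequality at $Y$ gives
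\[
\KL{\bar\G}\G=F_{\bar M}-\E\log L_M(\bar Y,y)\le F_{\bar M}-F_M+\E\ip U{\nabla_Y\log L_M(Y,y)}.
\]
The gradient is the posterior mean of the array $\sqrt{t/n}\,B_k(\sigma_i,\sigma_j)$. After adding the terms $i=j$, the last expectation is
\[
\frac{tn}2\,\E\ip{\Pi_\perp Q^{01}}{\Phi(\Pi_\perp Q^{01})}+O(1).
\]
Adding \eqref{eq:KL1} proves \eqref{eq:KL2}.
\end{proof}

The next estimate is proved in the appendices.

\begin{prop}\label{prop:overlap}
Let $t$ be regular, and let $t'$ and $\Pi$ be as in Lemma \ref{lem:stable}. There are numbers $\varepsilon_n>0$ such that, in the Gaussian model at $(t,\varepsilon_n\Pi)$,
\[
\E|\Pi_\perp Q^{01}|^2=O(1/n).
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:contig}]
Choose $t'>1$ with $\rank Q_M(t')=K^*$, and a regular $t\in(1,t')$. By monotonicity, $Q_M(1)$, $Q_M(t)$ and $Q_M(t')$ have the same range. Propositions \ref{prop:KL} and \ref{prop:overlap} bound both divergences between the Gaussian laws of $M$ and $M^*$ at $(t,\varepsilon_n\Pi)$. Discarding $y$ can only decrease them.

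If $d_0$ is large, then \eqref{eq:tcond} holds for large $n$. Theorem \ref{thm:univ} then transfers the bounds to $\P_M$ and $\P_{M^*}$. Contiguity follows from the inequality $\P(A)\log(1/\P'(A))\le\KL\P{\P'}+\log2$.
\end{proof}

We will also need to know that every smaller quotient is far from $M$.

\begin{lemma}\label{lem:gap}
Let $t$ be regular, and let $\PP$ be equitable with fewer than $\rank Q_M(t)$ cells. For every $s\ge t$, we have $\KL{\G_M^{s,0}}{\G_{M/\PP}^{s,0}}\ge cn$ for large $n$, and $f_M(s,0)>f_{M/\PP}(s,0)$.
\end{lemma}

\begin{proof}
Let $Q$ be optimal for $M/\PP$ at $(t,0)$. Its fixed point equation forces its range into $\A_\PP$. So $Q$ also satisfies the fixed point equation of $M$, and has the same value of $\Psi_{t,0}$ in both models. Its rank is less than that of $Q_M(t)$. By regularity, it is not a maximizer for $M$. Hence $f_M(t,0)>f_{M/\PP}(t,0)$.

By (F2), the event that $n^{-1}\log L_M$ exceeds the midpoint of these two values has probability tending to one under $\G_M^{t,0}$. Under $\G_{M/\PP}^{t,0}$, its probability is exponentially small. This proves the divergence bound at $t$, and data processing extends it to $s\ge t$. The last claim follows from \eqref{eq:KL1}.
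\end{proof}

\section{Estimating $K$}\label{sec:K}

The estimator forms rough clusters on most of the vertices, and then counts weighted trees through the remaining ones. Abbe, Li and Sly \cite{ALS} used held-out counts of weighted stars in this way to estimate moments of eigenfunctions; see also \cite{BCL}. Trees let us reach an entire invariant algebra.

Fix functions $g_1,g_2,\dots$ with $|g_j|\le j$, such that every bounded function $x$ is an $L^2(\mu)$-limit of members of the sequence bounded by $\sup|x|+1$. Rational step functions will do. List, with repetitions allowed, all models $M_1,M_2,\dots$ that have rational $\pi$ and entries $h_{ab}$ from this sequence. Arrange that $M_j$ has at most $j$ communities. For bounded $g$, set
\[
X^g_{ij}=d^{-1/2}\Big(g(W_{ij})\mathbf 1\{W_{ij}\ne0\}-\frac dn\int g\,d\mu\Big),\qquad B_g=\sum_k\ip g{e_k}B_k.
\]
Given the labels, $X^g_{ij}$ has mean $B_g(\sigma_i,\sigma_j)/n$ and second moment at most $C\sup g^2/n$.

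Let $\tau=\lfloor\log\log n\rfloor$. Let $V_2$ consist of the last $\lfloor n/\log n\rfloor$ vertices, and let $V_1$ consist of the others.

\smallskip\noindent\textbf{Step 1: clusters.}
For each of the first $\tau$ listed models $(K',\pi',h')$, draw $\sigma'\in[K']^{V_1}$ with probability proportional to
\begin{equation}\label{eq:gibbs}
\prod_{i\in V_1}\pi'_{\sigma_i'}\ \exp\sum_{\substack{i<j\\i,j\in V_1}}\Big(X_{ij}^{h'_{\sigma_i'\sigma_j'}}-\frac{\|h'_{\sigma_i'\sigma_j'}\|^2}{2n}\Big).
\end{equation}
The level sets of these labelings are the \emph{clusters}, indexed by the listed model and the label. The \emph{profile} of a cluster $U$ is $m_U=|V_1|^{-1}\sum_{i\in U}\xi_{\sigma_i}$. It is bounded, but it is not observed.

\smallskip\noindent\textbf{Step 2: trees.}
Consider rooted trees whose edges are marked by members of $\{g_1,\dots,g_\tau\}$, and in which some non-root leaves are marked by clusters. To a leaf marked by $U$, attach the function $m_U$. To any other node, attach the pointwise product $\prod_vB_{g(v)}\chi_v$ over its children $v$. Here $\chi_v$ is the function attached to $v$, and $g(v)$ marks the edge to $v$. An empty product is $1$.

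Let $\chi_T$ be the function at the root of $T$, and put $\alpha_T=\ip1{\chi_T}$. If $T\circ T'$ is obtained by identifying the two roots, then $\alpha_{T\circ T'}=\ip{\chi_T}{\chi_{T'}}$.

Split each of $V_1$ and $V_2$ at random into $2\tau$ nearly equal groups. For a tree with at most $2\tau$ nodes, give every node its own group, taken from $V_1$ if the node is marked and from $V_2$ otherwise. Let $\hat\alpha_T$ be the average, over all choices of one vertex $i_v$ from the group of each node $v$, of
\[
\prod_{\text{edges }uv}nX^{g(v)}_{i_ui_v}\prod_{v\text{ marked by }U}\mathbf 1\{i_v\in U\}.
\]

\smallskip\noindent\textbf{Step 3: rank.}
Let $\hat\Gamma$ be the symmetrization of the matrix $(\hat\alpha_{T\circ T'})$, indexed by the trees with at most $\tau$ nodes. Define $\hat K_n$ as the number of eigenvalues of $\hat\Gamma$ that exceed $n^{-1/4}$.

\begin{lemma}\label{lem:trees}
For every model, with high probability, $|\hat\alpha_T-\alpha_T|\le n^{-1/3}$ for all trees with at most $2\tau$ nodes. On this event, $\hat\Gamma$ is within $n^{-1/3+o(1)}$ in norm of the Gram matrix of the functions $\chi_T$.
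\end{lemma}

\begin{proof}
There are $\tau^{O(\tau)}=n^{o(1)}$ trees. Condition on the labels, the clusters and the groups. Every weight used in Step 2 has an endpoint in $V_2$, so these weights remain independent with law \eqref{eq:model}.

The conditional mean of $\hat\alpha_T$ is $\alpha_T$, with $\pi$ and the profiles replaced by their empirical versions in the groups. By Hoeffding's inequality, these are all within $n^{-1/2+o(1)}$ of their targets with high probability. The mean is $(C\tau)^{C\tau}$-Lipschitz in them, so the bias is at most $n^{-1/2+o(1)}$.

For the variance, consider two choices of vertices that agree exactly on a set $J$ of nodes. They are independent if $J$ is empty. Otherwise they share at most $|J|-1$ edges, so their covariance is at most $(C\tau)^{C\tau}n^{|J|-1}$. Such pairs form a fraction at most $(C\tau\log n/n)^{|J|}$ of all pairs. Summing over $J$ gives variance at most $n^{-1+o(1)}$. Chebyshev's inequality and a union bound finish the proof.
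\end{proof}

In the rest of this section, $M$ is noncritical and Assumption \ref{as:2} holds.

\begin{prop}[Non-overestimation]\label{prop:over}
$\P_M(\hat K_n>K^*)\to0$.
\end{prop}

\begin{proof}
Under $\P_{M^*}$, the Gram matrix has rank at most $K^*$. So $\P_{M^*}(\hat K_n>K^*)\to0$ by Lemma \ref{lem:trees}. Now apply Theorem \ref{thm:contig}.
\end{proof}

\begin{prop}[Non-underestimation]\label{prop:under}
There are $c>0$ and a fixed finite family of trees such that, with high probability under $\P_M$, the corresponding principal submatrix of $\hat\Gamma$ has at least $K^*$ eigenvalues above $c$. In particular, $\P_M(\hat K_n<K^*)\to0$.
\end{prop}

\begin{proof}
Call an equitable partition \emph{small} if it has fewer than $K^*$ cells. By noncriticality, there is a regular $t<1$ with $\rank Q_M(t)=K^*$. Lemma \ref{lem:gap} then gives $\gamma>0$ such that $f_M(1,0)-f_{M/\PP}(1,0)\ge\gamma$ for every small $\PP$.

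\smallskip\noindent\emph{Sampling with the true parameters.}
Fix a small $\PP$. Let $\mathcal Z_1$ be the normalizing constant of \eqref{eq:gibbs}, with the parameters of $M$ and with all $n$ vertices. Its exponent is
\[
\sum_{i<j}\sum_k\Big(B_k(\sigma_i',\sigma_j')X_{ij}^{e_k}-\frac{B_k(\sigma_i',\sigma_j')^2}{2n}\Big).
\]
Define $\mathcal Z_0$ by subtracting $n^{-1}\ip{\Pi_\perp\xi_{\sigma_i}}{B_k\Pi_\perp\xi_{\sigma_j}}$ from each $X_{ij}^{e_k}$.

Given the labels, the vector $(X_{ij}^{e_k})_k$ has the same mean as $(Y_{ij}^k/\sqrt n)_k$ at $t=1$. The covariances differ by $O((d^{-1/2}+d/n)/n)$, and the third absolute moments are $O(d^{-1/2}/n)$. The first three derivatives of $\log\mathcal Z_0$ and $\log\mathcal Z_1$ in such a vector are bounded. Replacing the vectors one at a time therefore changes their conditional expectations by at most $Cn/\sqrt d+o(n)$. Their conditional variances are $O(n)$, by the Efron--Stein inequality.

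After the replacement, $\mathcal Z_1$ and $\mathcal Z_0$ become $L_M$ evaluated on data from $M$ and from $M/\PP$. By (F2), for large $d_0$ we have $\mathcal Z_0/\mathcal Z_1\le e^{-\gamma n/2}$ with high probability.

On the other hand, put $\Delta=n^{-1}\sum_i\Pi_\perp\xi_{\sigma_i}\otimes\xi_{\sigma_i'}$. Then $\mathcal Z_0/\mathcal Z_1$ is the average of $\exp(-\frac n2\ip\Delta{\Phi\Delta}+O(1))$ over the sample $\sigma'$. By Markov's inequality,
\begin{equation}\label{eq:escape}
\ip\Delta{\Phi\Delta}\ge\gamma/2,
\end{equation}
except on a set of labelings of sampling probability at most $Ce^{-\gamma n/4}$.

\smallskip\noindent\emph{Sampling with listed parameters.}
Choose a listed model on $[K]$ with $|\pi'-\pi|\le\delta$ and $\|h'_{ab}-h_{ab}\|\le\delta$, and with $h'$ bounded by $\sup|h|+1$. Extend its sample to $V_2$ by independent labels of law $\pi$.

For fixed $\sigma'$, compare the logarithms of the two unnormalized sampling weights. Their difference has mean $O(\delta n)+o(n)$. Its random part is a sum of independent terms bounded by $C/\sqrt d$, with total variance $O(\delta^2n)+o(n)$. Bernstein's inequality and a union bound over $K^n$ labelings show that, with high probability, all these differences are at most $C(\delta+d^{-1/2})n$ in absolute value. For small $\delta$ and large $d_0$, it follows that \eqref{eq:escape} holds with high probability for the listed model too.

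Let $m_1,\dots,m_K$ be the profiles of its clusters. Then $\Delta=\sum_a\Pi_\perp m_a\otimes\xi_a+o(1)$. Since $\ip\Delta{\Phi\Delta}=\sum_k\ip{B_k\Delta}{\Delta B_k}$, we obtain with high probability
\begin{equation}\label{eq:profiles}
\max_{k,a}\operatorname{dist}(B_km_a,\A_\PP)\ge c\qquad\text{for every small }\PP.
\end{equation}

\smallskip\noindent\emph{The generated algebra.}
Consider trees of all sizes, with arbitrary edge marks $g_j$ and with these $K$ cluster marks. The span of their functions $\chi_T$ contains $1$ and every $B_km_a$. It is closed under products. It is also invariant under every $B_k$, because the $B_{g_j}$ span the same space as the $B_k$. So it equals $\A_\PP$ for an equitable $\PP$, and \eqref{eq:profiles} shows that $\PP$ is not small. Some finite family of trees thus has a Gram matrix with a positive $K^*$-th eigenvalue.

This eigenvalue is continuous in the profiles, and enlarging the family cannot decrease it. The bounded profiles satisfying \eqref{eq:profiles} form a compact set. Hence one finite family, and one positive lower bound, work for all of them. Lemma \ref{lem:trees} and eigenvalue interlacing complete the proof.
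\end{proof}

Propositions \ref{prop:over} and \ref{prop:under} prove the first assertion of Theorem \ref{thm:count}. The second follows from Theorem \ref{thm:contig}.

\begin{proof}[Proof of Theorem \ref{thm:dich}]
If $M^*$ and $N^*$ are isomorphic, then $\P_{M^*}=\P_{N^*}$, and Theorem \ref{thm:contig} applies to both models.

For the converse, let $\mathcal E_M$ be the set of arrays $(\hat\alpha_T)$ with the following two properties.
\begin{enumerate}
\item[(i)] For some profiles in $M^*$, with values in $[0,1/\min_a\pi_a]$, every $\hat\alpha_T$ is within $n^{-1/3}$ of the corresponding moment of $M^*$.
\item[(ii)] The eigenvalue bound of Proposition \ref{prop:under} holds.
\end{enumerate}
Property (i) holds with high probability under $\P_{M^*}$ by Lemma \ref{lem:trees}, and hence under $\P_M$ by contiguity. So $\P_M(\mathcal E_M)\to1$, and likewise $\P_N(\mathcal E_N)\to1$. If these two sets are eventually disjoint, then membership in $\mathcal E_M$ is the required test.

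Otherwise, pass to a subsequence along which they intersect and all the witnessing profiles converge. We obtain functions $\chi_T$ on the communities of $M^*$ and $\chi'_T$ on those of $N^*$, with the same Gram matrix. By (ii), each family spans its space. So $\chi_T\mapsto\chi_T'$ extends to a bijective linear isometry.

By the construction of the tree functions, this map preserves products and intertwines the operators $B_{g_j}$ of the two models. Being an algebra isomorphism, it sends indicators of communities to indicators of communities. It is therefore a relabeling that preserves $\pi$ and every $\int g_jh_{ab}\,d\mu$. Thus $M^*$ and $N^*$ are isomorphic.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The balanced planted partition}
Let $K\ge2$, let $\pi$ be uniform, and let $h_{ab}=(K\mathbf 1\{a=b\}-1)x$, where $x$ is bounded and $\|x\|=\lambda$. The greatest maximizer is invariant under permutations of the labels, so its rank is $1$ or $K$. Let $\lambda_K$ be the value of $\lambda$ at which the rank jumps. Proposition \ref{prop:var}(d) gives $\lambda_K\le1$.

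By Theorem \ref{thm:dich}, two noncritical models of this form, with $r\ne s$ communities, can be distinguished exactly when at least one is above its own threshold. For unweighted graphs, the threshold for the gap between the edge probabilities is $\lambda_KK\sqrt d/n$.

\subsection{Two communities or four}
Here the quotient itself has recoverable communities. Take $\mu=\delta_1$, uniform labels $(z,s)\in\{\pm1\}^2$, and
\[
h_{(z,s),(z',s')}=\theta zz'+\vartheta(1+zz')ss',\qquad\theta>1.
\]
The operator $B$ has eigenvalue $\theta$ on the function $z$, and eigenvalue $\vartheta$ on $s$ and $zs$. By symmetry,
\[
Q_M(1)=1\otimes1+q_1\,z\otimes z+q_2\,(s\otimes s+zs\otimes zs).
\]
So $K^*$ is determined by a maximization in two variables. Parts (b) and (d) of Proposition \ref{prop:var} exclude ranks $3$ and $1$, respectively. At noncritical parameters, the model is contiguous to its two-community quotient exactly when $q_2=0$.

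If $q_2=0$, then $q_1$ is the positive solution $q_\theta$ of $q=\E\tanh(\theta^2q+\theta\sqrt q\,\zeta)$, with $\zeta$ standard normal. The matrix $\Sigma$ has eigenvalues $1\pm\E[z\mid y]$ on the range of $\Pi_\perp$, so $\KK_1\Pi_\perp=\vartheta^2(1+q_\theta)\Pi_\perp$. By Proposition \ref{prop:var}(d),
\[
\vartheta^2>\frac1{1+q_\theta}\quad\Longrightarrow\quad K^*=4.
\]
Partial knowledge of the two large communities thus makes their subdivision countable below its own Kesten--Stigum threshold $\vartheta^2=1$.

\section{Discussion and final considerations}\label{sec:disc}

For noncritical models of large enough degree, the recoverable quotient is a complete invariant for contiguity, and its size is what a count of communities can measure. Several questions remain.

The constant $d_0$ depends on the model, and our argument lets it diverge near a critical value. So we do not locate the exact threshold at a given fixed degree, and we say nothing about critical models. We also assume that $h$ does not depend on $n$. Lower-order terms that break equitability could make additional communities visible.

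Our estimator samples from Gibbs measures and uses the known pair $(d,\mu)$. The number of communities that can be counted in polynomial time may be smaller than $K^*$. Finally, Theorem \ref{thm:univ} holds for arbitrary laws on the array of signals. It may therefore be useful when $K$ grows with $n$ or the community sizes are prescribed exactly. Neither case is treated here.

\appendix

\section{Exponential concentration of the overlap}\label{app:A}

In both appendices, $t$ and $\Pi$ are as in Proposition \ref{prop:overlap}. Absorbing $\sqrt t$ into the $B_k$, we take $t=1$ and drop it from the notation. We write $Q_*=Q_M(t)$, so that $Q_*=\Pi Q_*\Pi$. The data have law $\G_M^{1,\varepsilon\Pi}$.

\begin{lemma}\label{lem:tail}
For every $\eta>0$ and every sufficiently small $\varepsilon_0>0$, there is $c>0$ such that, for large $n$ and all $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$,
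\[
\P(|Q^{01}-Q_*|>\eta)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
By (F3), $Q^{01}$ has the same law as its transpose. So it suffices to bound the upper tail of $\ip\Lambda{Q^{01}-Q_*}$ for finitely many $\Lambda$ of norm one, each satisfying $\Lambda=\Lambda\Pi$ or $\Lambda=\Pi_\perp\Lambda$.

Fix a small $\delta>0$ and put $u=\delta\varepsilon_0$. Take $\varepsilon_0$ so small that \eqref{eq:diff} applies to all matrices below. Let $\mathcal Z$ be obtained from $L_M$ by multiplying the contribution of each labeling $\sigma$ by $\exp(u\sum_i\ip{\xi_{\sigma_i^0}}{\Lambda\xi_{\sigma_i}})$. We claim that, uniformly in $\varepsilon$,
\begin{equation}\label{eq:tilt}
\frac1n\E\log\frac{\mathcal Z}{L_M}\le u\ip\Lambda{Q_*}+C\sqrt\delta\,u+o(1),
\end{equation}
with $C$ independent of $\delta$ and $\varepsilon_0$.

Suppose that $\Lambda=\Lambda\Pi$. Then $\mathcal Z$ is $L_M$ evaluated at the modified side information $y_i=A\xi_{\sigma_i^0}+\zeta_i$, where $A=\sqrt\varepsilon\,\Pi+u\Lambda^T/\sqrt\varepsilon$. This channel is equivalent to the one with matrix
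\[
A^TA=\varepsilon\Pi+u(\Lambda+\Lambda^T)+\frac{u^2}\varepsilon\Lambda\Lambda^T.
\]
By (F2), $\E\log\mathcal Z\le F_M(A^TA)$. Now \eqref{eq:diff} gives \eqref{eq:tilt}.

Suppose instead that $\Lambda=\Pi_\perp\Lambda$, so that $\ip\Lambda{Q_*}=0$. Put $v=u/\sqrt\delta$, and introduce further observations $y_i'=\sqrt v\,\Pi_\perp\xi_{\sigma_i^0}+\zeta_i'$. In $L_M$, multiply the contribution of $\sigma$ by
\[
\exp\sum_i\Big(\frac u{\sqrt v}\ip{y_i'}{\Lambda\xi_{\sigma_i}}-\frac{u^2}{2v}|\Lambda\xi_{\sigma_i}|^2\Big).
\]
The result is a probability density for the enlarged data. By (F2), its expected logarithm is at most $F_M(\varepsilon\Pi+v\Pi_\perp)$. By Jensen's inequality in $\zeta'$, that expectation is at least $\E\log\mathcal Z-Cnu^2/v$. Since $\Pi_\perp Q_*=0$, \eqref{eq:diff} bounds the left side of \eqref{eq:tilt} by $C\delta v+Cu^2/v+o(1)$. This proves the claim.

By the concentration in (F2), outside an event of exponentially small probability,
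\[
\mathcal Z/L_M\le\exp\big(un(\ip\Lambda{Q_*}+2C\sqrt\delta)\big).
\]
The left side is the conditional expectation of $\exp(un\ip\Lambda{Q^{01}})$ given $\D$ and $\sigma^0$. By Markov's inequality, $\ip\Lambda{Q^{01}-Q_*}>3C\sqrt\delta$ has exponentially small probability. It remains to choose $\delta$ small in terms of $\eta$.
\end{proof}

\section{Proof of Proposition \ref{prop:overlap}}\label{app:B}

Fix a small $\eta>0$, to be chosen at the end, and take $\varepsilon_0$ from Lemma \ref{lem:tail}. The constants $C$ below do not depend on $\eta$ or $\varepsilon_0$.

\subsection{Choice of the side information}
Define
\[
V(\varepsilon)=\frac1{n^2}\sum_{i,j}\E\big|\Cov(\Pi\xi_{\sigma_i},\Pi\xi_{\sigma_j}\mid\D)\big|^2.
\]
Apply (F1), conditionally on $Y$, to the signal $(\Pi\xi_{\sigma_i})_{i\le n}$. It shows that $nV(\varepsilon)$ is the derivative in $\varepsilon$ of $n^{-1}\sum_i\E|\E(\Pi\xi_{\sigma_i}\mid\D)|^2$, which lies in $[0,K]$. We can therefore fix $\varepsilon=\varepsilon_n\in[\varepsilon_0,2\varepsilon_0]$ with
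\begin{equation}\label{eq:V}
V:=V(\varepsilon)\le\frac K{\varepsilon_0n}.
\end{equation}
This use of side information is standard; compare \cite{Mon}.

\subsection{Decoupling one vertex}
Let $\tilde Q(\sigma,\sigma')=n^{-1}\sum_{i<n}\xi_{\sigma_i}\otimes\xi_{\sigma_i'}$, and put
\[
\Delta_\ell=\Pi_\perp\tilde Q(\sigma^0,\sigma^\ell),\qquad\omega=\E|\Delta_1|^2.
\]
It suffices to show that $\omega=O(1/n)$. Write $x=\xi_{\sigma_n}$ and $x^\ell=\xi_{\sigma_n^\ell}$. Set
\[
\varphi=\Pi_\perp x^0,\qquad x_u^0=\Pi x^0+u\varphi,\qquad S=\Phi Q_*.
\]
Note that $S\varphi=0$.

Let $G(\sigma)=n^{-1/2}\sum_{i<n}\sum_kZ_{in}^kB_k(\sigma_i,\sigma_n)$. This Gaussian process has covariance $\ip x{\Phi(\tilde Q(\sigma,\sigma'))x'}$. With an independent standard Gaussian vector $\zeta$, define, for $u,v\in[0,1]$,
\begin{align*}
H_{u,v}(\sigma)={}&\sqrt v\,G(\sigma)+v\ip{x_u^0}{\Phi(\tilde Q(\sigma^0,\sigma))x}-\frac v2\ip x{\Phi(\tilde Q(\sigma,\sigma))x}\\
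&+\sqrt{1-v}\,\ip\zeta{\sqrt S\,x}+(1-v)\ip{x_u^0}{Sx}-\frac{1-v}2\ip x{Sx}.
\end{align*}
The pairs containing vertex $n$ contribute exactly $H_{1,1}(\sigma)$ to the log-likelihood of $\sigma$. Replace this contribution by $H_{u,v}(\sigma)$, and sample $\sigma^1,\sigma^2,\dots$ independently from the resulting Gibbs measure. Denote the overall expectation by $\E_{u,v}$, so that $\E_{1,1}=\E$.

Let $A$ be a function of $\sigma^0,\dots,\sigma^p$. Direct differentiation and Gaussian integration by parts give
\begin{align}
\partial_u\E_{u,v}A&=v\,\E_{u,v}\Big[A\Big(\sum_{\ell=1}^pa_\ell-p\,a_{p+1}\Big)\Big],\label{eq:du}\\
\partial_v\E_{u,v}A&=\E_{u,v}\Big[A\Big(\sum_{0\le\ell<\ell'\le p}b_{\ell\ell'}-p\sum_{\ell=0}^pb_{\ell,p+1}+\binom{p+1}2b_{p+1,p+2}\Big)\Big],\label{eq:dv}
\end{align}
where
\[
a_\ell=\ip\varphi{\Phi(\Delta_\ell)x^\ell},\qquad b_{\ell\ell'}=\ip{x^\ell}{\Phi(\tilde Q(\sigma^\ell,\sigma^{\ell'})-Q_*)x^{\ell'}},
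\]
with $x_u^0$ in place of $x^0$ in $b_{0\ell'}$. In \eqref{eq:dv}, the terms involving the overlap of a sample with itself have canceled against the quadratic terms of $H_{u,v}$.

The $a_\ell$ and $b_{\ell\ell'}$ are bounded. For $A\ge0$ and $p\le4$, Gr\"onwall's inequality therefore gives $\E_{u,v}A\le C\,\E A$.

Now let $p=2$ and $|A|\le C(|\Delta_1|^2+|\Delta_2|^2)$. By (F3) and Lemma \ref{lem:tail}, all overlaps in \eqref{eq:dv} are within $2\eta$ of $Q_*$, except with exponentially small probability under $\E$. Using the preceding comparison, we obtain for large $n$
\begin{equation}\label{eq:err}
|\partial_v\E_{u,v}A|\le C\beta,\qquad\beta:=\eta\omega+1/n.
\end{equation}

\subsection{A closed inequality}
Write $\KK=\CC_S\Phi$. By Lemma \ref{lem:stable}, $\Id-\KK$ is invertible on $\{X:X=\Pi_\perp X\}$. Let $\Theta$ be the image of $\Delta_1$ under the adjoint of this inverse. Then
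\begin{equation}\label{eq:theta}
|\Theta|\le C|\Delta_1|,\qquad\ip\Theta{(\Id-\KK)\Delta_1}=|\Delta_1|^2.
\end{equation}
By symmetry between the vertices,
\[
\E\ip\Theta{\Delta_1}=\E\ip\Theta{\varphi\otimes x^1}+O(1/n).
\]
At $u=0$, the Gibbs measure depends on $\sigma_n^0$ only through its cell, and $\varphi$ has mean zero given that cell. Thus $\E_{0,1}\ip\Theta{\varphi\otimes x^1}=0$. By \eqref{eq:du} and then \eqref{eq:err},
\begin{align*}
\E\ip\Theta{\Delta_1}&=\int_0^1\E_{u,1}\big[\ip\Theta{\varphi\otimes x^1}(a_1-a_2)\big]\,du+O(1/n)\\
&=\E_{1,0}\big[\ip\Theta{\varphi\otimes x^1}(a_1-a_2)\big]+O(\beta).
\end{align*}
Here we used that $\E_{u,0}$ does not depend on $u$.

At $v=0$, the variables $x^0,x^1,x^2$ are independent of the labels at all other vertices. They are the signal and two posterior samples for the channel \eqref{eq:scalar} with matrix $S+\varepsilon\Pi$. In that channel, $\hat\xi=\Pi\hat\xi$ and $\E[\varphi\otimes\varphi\mid y]=\Sigma\Pi_\perp$. Hence, for any fixed $D=\Pi_\perp D$,
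\begin{align*}
\E_{1,0}\big[(\varphi\otimes x^1)\ip\varphi{Dx^1}\big]&=\E\big[\Sigma D(\Sigma+\hat\xi\otimes\hat\xi)\big],\\
\E_{1,0}\big[(\varphi\otimes x^1)\ip\varphi{Dx^2}\big]&=\E\big[\Sigma D(\hat\xi\otimes\hat\xi)\big].
\end{align*}
Define the bounded linear map $\mathcal JX=\E[\Sigma\,\Phi(X)\,(\hat\xi\otimes\hat\xi)]$. Since $\hat\xi=\Pi\hat\xi$, we have $\mathcal JX=\mathcal J(X\Pi)$. We may assume that $\varepsilon_0$ is small enough that $\CC_{S+\varepsilon\Pi}$ is within $\eta$ of $\CC_S$. Then
\[
\E\ip\Theta{\Delta_1}=\E_{1,0}\ip\Theta{\KK\Delta_1+\mathcal J(\Delta_1-\Delta_2)}+O(\beta).
\]
Use \eqref{eq:err} once more to replace $\E_{1,0}$ by $\E$. By \eqref{eq:theta} and Cauchy--Schwarz,
\begin{equation}\label{eq:closed}
\omega\le C\omega^{1/2}\big(\E|(\Delta_1-\Delta_2)\Pi|^2\big)^{1/2}+C\beta.
\end{equation}

To bound the last expectation, put $r_{ij}=\E[\ip{\Pi_\perp\xi_{\sigma_i}}{\Pi_\perp\xi_{\sigma_j}}\mid\D]$. By (F3),
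\begin{align*}
\E|(\Delta_1-\Delta_2)\Pi|^2&=\frac2{n^2}\sum_{i,j<n}\E\big[r_{ij}\tr\Cov(\Pi\xi_{\sigma_i},\Pi\xi_{\sigma_j}\mid\D)\big],\\
\frac1{n^2}\sum_{i,j<n}\E r_{ij}^2&=\E|\Delta_1\Pi_\perp|^2\le\omega.
\end{align*}
So the first quantity is at most $2\sqrt{K\omega V}$, and \eqref{eq:closed} becomes
\[
\omega\le C\omega^{3/4}V^{1/4}+C\eta\omega+C/n.
\]
Choose $\eta$ so that $C\eta\le1/4$. Young's inequality gives $\omega\le C(V+1/n)$, which is $O(1/n)$ by \eqref{eq:V}. \qed

\end{document}
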